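# Splitting random variables along a Hölder convolution: a sharp extension of the additivity of the inverse Legendre–Fenchel transform

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $H$ be the Hölder convolution of functions $L_1,\dots,L_n\colon(0,\infty)\to(-\infty,\infty]$, none identically $\infty$. Pinelis proved that $\hat H=\hat L_1+\dots+\hat L_n$, where $\hat L$ is the right-continuous inverse of the Legendre–Fenchel transform of $L$. We extend this identity from numbers to random variables. Let $X$ take values in $[-\infty,\infty)$, and let its log-moment generating function satisfy $L_X\le H$. If $X$ takes $m$ real values, then $X=X_1+\dots+X_n$ with $L_{X_j}\le L_j+\ln m$; the case $m=1$ is Pinelis's identity. For arbitrary $X$ there is a splitting such that $\hat L_{X_j}(u)\le\hat L_j(u+\delta(u))$ for all $u>0$, where
$$e^{\delta(u)}=1+C\sqrt{\frac{nu}{n+\ln(1+u)}}$$
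and $C$ is an absolute constant. For $n\ge2$ the constant $\ln m$ is the best possible. The function $\delta$ is then also optimal, up to the value of $C$, among nondecreasing functions tending to $0$ at $0$. Applications to quantile bounds and to a converse of Hölder's inequality are given.

## 1. Quasi-additivity for random variables dominated by a Hölder convolution

Write $T:=(0,\infty)$, and call $L\colon T\to(-\infty,\infty]$ *proper* if it is not identically $\infty$. For any extended-real function $L$ on $T$, put
$$L^*(x):=\sup_{t\in T}[tx-L(t)],\qquad \hat L(u):=\inf_{t\in T}\frac{u+L(t)}t\qquad(x,u\in\mathbb R).$$
The function $\hat L$ is concave and nondecreasing. By [9, Propositions 1.4 and 1.5], it is the largest generalized inverse of $L^*$, and the smallest one is ${L^*}^{-1}(u)=\hat L(u-)$.

The Hölder convolution of proper functions $L_1,\dots,L_n$ is
$$H(t):=\inf\Big\{\sum_{j=1}^n\alpha_jL_j(t/\alpha_j)\colon \alpha_j>0,\ \sum_{j=1}^n\alpha_j=1\Big\},\qquad t\in T.$$
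The main theorem of Pinelis [9, Theorem 1.1] states that ${H^*}^{-1}=\sum_j{L_j^*}^{-1}$, or equivalently
$$\hat H=\hat L_1+\dots+\hat L_n. \tag{1.1}$$

Random variables (r.v.'s) will take values in $[-\infty,\infty)$ and will be real with positive probability. Relations between r.v.'s are understood almost surely. With $e^{-\infty}:=0$, let
$$L_X(t):=\ln\mathsf E e^{tX},\qquad Q_X:=\hat L_X .$$
Thus $Q_X(u)$ is the Cramér–Chernoff quantile bound: $\mathsf P(X>Q_X(u))\le e^{-u}$. Its elementary properties are collected in Lemma A.1.

By Hölder's inequality,
$$L_{X_j}\le L_j\ \text{ for all }j\quad\Longrightarrow\quad L_{X_1+\dots+X_n}\le H. \tag{1.2}$$
We shall see that (1.1) is the simplest instance of a converse to (1.2). Define
$$R_n(u):=\sqrt{\frac{nu}{n+\ln(1+u)}},\qquad u>0.$$
This expression increases in $u$ and in $n$. It satisfies $R_n(u)\le\sqrt u$, and $R_n(ru)\le\sqrt r\,R_n(u)$ for $r\ge1$.

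Here is our main result.

**Theorem 1.1.** *There is an absolute constant $C_*>0$ with the following property. Let $L_1,\dots,L_n$ be proper, and let $X$ be a r.v. with $L_X\le H$.*

*(i) If $X$ takes $m<\infty$ real values, then $X=X_1+\dots+X_n$ for some Borel functions $X_j$ of $X$ such that*
$$L_{X_j}\le L_j+\ln m\qquad\text{for all }j.$$
*In particular, $Q_{X_j}(u)\le\hat L_j(u+\ln m)$ for all real $u$.*

*(ii) Whatever the distribution of $X$, one has $X=X_1+\dots+X_n$ for some Borel functions $X_j$ of $X$ such that, for all $j$ and all $u>0$,*
$$Q_{X_j}(u)\le\hat L_j\big(u+\delta_n(u)\big),\qquad\text{where}\quad\delta_n(u):=\ln\big(1+C_*R_n(u)\big). \tag{1.3}$$

To recover (1.1), let $X$ equal a real $x$ with probability $e^{-u}$ and $-\infty$ otherwise. Then $L_X(t)=tx-u$, so $L_X\le L$ means exactly that $x\le\hat L(u)$. Part (i) with $m=1$ now says that $\hat H(u)\le\sum_j\hat L_j(u)$, and (1.2) gives the opposite inequality. Negative $u$ are reached by adding one constant to all the $L_j$. The identity (1.1) is also an ingredient of our proof; the new statements concern r.v.'s with more than one real value.

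In part (ii), a single splitting serves all levels $u$. The loss $\delta_n(u)$ is of order $\sqrt u$ near $0$, and it never exceeds $\ln(1+C_*\sqrt u)$, however large $n$ is. For fixed $n$,
$$\delta_n(u)=\tfrac12\ln u-\tfrac12\ln\ln u+O(1)\qquad\text{as }u\to\infty.$$
None of these features can be improved.

**Theorem 1.2.** *Let $n\ge2$. The following statements hold even if the $X_j$ may be arbitrary r.v.'s on an extension of the probability space.*

*(i) For each $m$, the constant $\ln m$ in the inequalities $L_{X_j}\le L_j+\ln m$ cannot be decreased.*

*(ii) Let $\delta\colon T\to[0,\infty)$ be nondecreasing. Suppose that Theorem 1.1(ii) holds with $\delta$ in place of $\delta_n$, for all proper $L_1,\dots,L_n$ and all real-valued $X$ with finitely many values. Then*
$$e^{\delta(u)}\ge cR_n(u)\qquad\text{for all }u>0.$$
*If also $\delta(0+)=0$, then $e^{\delta(u)}\ge1+cR_n(u)$ for all $u>0$. Here $c>0$ is an absolute constant.*

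Theorem 1.2 is proved at the end of Appendix A. Theorem 1.1(ii) will be deduced from the following statement.

**Proposition 1.3.** *Let $\Lambda_1,\dots,\Lambda_n\colon T\to\mathbb R$ be concave and nondecreasing, and put $\Lambda:=\sum_j\Lambda_j$. Let $X$ be a real-valued r.v. with $Q_X\le\Lambda$ on $T$. Then $X=X_1+\dots+X_n$ for some real-valued Borel functions $X_j$ of $X$ such that*
$$Q_{X_j}(u)\le\Lambda_j(u+\delta_n(u))\qquad\text{for all $j$ and all }u>0.$$

Most of the work goes into splitting the upper part of $X$.

**Proposition 1.4.** *Under the assumptions of Proposition 1.3, there are Borel functions $Y_j\ge\Lambda_j(1)$ of $X$ such that $\sum_jY_j=X\vee\Lambda(1)$ and*
$$Q_{Y_j}(u)\le\Lambda_j\big(u+\ln(C_1R_n(u))\big)\qquad\text{for all $j$ and all }u\ge2,$$
*where $C_1\ge2$ is an absolute constant.*

Informally, if $X\approx\Lambda(K)$, one would like to take $Y_j=\Lambda_j(K)$. However, a curved $\Lambda$ allows $K$ to have many atoms $k$ of probability about $e^{-k}$, and a nearly linear $\Lambda_j$ cannot accommodate them all. We therefore give slightly more to the summands that are curved near $k$, and slightly less to the others.

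Let us make this precise. The letter $C$ denotes positive absolute constants, which may change from line to line.

Let $\lambda_j$ be the right derivative of $\Lambda_j$. Let $\nu_j$ be the measure on $(0,\infty]$ with $\nu_j((v,\infty])=\lambda_j(v)$ for $v>0$. Then
$$\Lambda_j(y)-\Lambda_j(w)=\int(y\wedge a-w\wedge a)\,\nu_j(da)\qquad(y,w>0). \tag{1.4}$$
Put $\lambda:=\sum_j\lambda_j$, $\nu:=\sum_j\nu_j$ and $\bar\nu(a):=\nu([a,\infty])$. The set $\{a\colon\bar\nu(a)\le y\}$ is empty or a right half-line, so
$$\nu\{a\colon\bar\nu(a)\le y\}\le y\qquad(y\ge0). \tag{1.5}$$
In particular, $\bar\nu>0$ $\nu$-almost everywhere.

Let $K:=0$ if $X\le\Lambda(1)$. For integers $k\ge1$, let $K:=k$ if $\Lambda(k)<X\le\Lambda(k+1)$. Since $\mathsf P(X>\Lambda(k))\le e^{-k}$, the r.v. $K$ is well defined, and
$$\rho_k:=e^k\,\mathsf P(K=k)\le1\qquad(k\ge1).$$
Write $\rho(J):=\sum_{k\in J}\rho_k$.

**Lemma 1.5.** *Let $1\le p\le q$ be integers with $\lambda(q)>0$, and put $d:=\lambda(p)/\lambda(q)-1$. Then*
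$$\rho(\{p,\dots,q\})\le2e\big(1+\sqrt{(q-p)d}\big).$$

*Proof.* By concavity, $Q_X(u)\le\Lambda(p)+\lambda(p)(u-p)$ for all $u>0$. So Lemma A.1(c) gives
$$\mathsf E e^{(X-\Lambda(p))/\lambda(p)}\le e^{-p}.$$
If $p\le K=k\le q$, then $X-\Lambda(p)\ge\lambda(q)(k-p)$. Since $1-\lambda(q)/\lambda(p)\le d$, it follows that
$$\rho(\{p,\dots,q\})\le e^{(q-p)d}. \tag{1.6}$$

Now let $r:=\lfloor1+\sqrt{(q-p)d}\rfloor$, and cut each of the intervals $[p,q]$ and $[\lambda(q),\lambda(p)]$ into $r$ equal parts. As $k$ runs from $p$ to $q$, the pair of parts containing $k$ and $\lambda(k)$ changes at most $2r-2$ times. On each run where this pair is constant, (1.6) applies with an exponent at most $(q-p)d/r^2\le1$. ∎

For $l\in\mathbb Z$, define the *block*
$$B_l:=\{k\in\mathbb Z\colon k\ge1,\ 2^l\le\lambda(k+2)<2^{l+1}\}.$$
It is an interval of integers, and $2^l\le\lambda(k)<2^{l+1}$ for all its elements except possibly the first two. By Lemma 1.5,
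$$\rho(J)\le C\sqrt{|J|}\qquad\text{for every finite interval of integers }J\subseteq B_l. \tag{1.7}$$

For $i\ge1$, put $v_i:=i^4$ and $h_i:=\frac14\ln i$, and define the *cell* $I_i:=\{v_i,\dots,v_{i+1}-1\}$. Then $4i^3\le|I_i|\le15i^3$, and $k+2+h_i\le v_{i+2}$ for $k\in I_i$.

Call $i$ *regular* if $0<\lambda(v_i)\le2\lambda(v_{i+1})$. By Lemma 1.5,
$$\rho(I_i)\le Ci^{3/2}\qquad\text{for regular }i. \tag{1.8}$$
For regular $i$, set
$$S_i:=\{j\colon\lambda_j(v_{i+1})<(1-i^{-2})\lambda_j(v_i)\},\qquad \eta_i:=\frac{h_i}{\lambda(v_i)}\sum_{j\in S_i}\lambda_j(v_{i+2}).$$
For the other $i$, set $S_i:=\emptyset$ and $\eta_i:=0$. Note that $S_1=\emptyset$. We write $\eta(k):=\eta_i$ for $k\in I_i$.

For $k\in I_i$ and $\bar\nu(a)>0$, put
$$\pi_k(a):=\begin{cases}\eta_i+\ln\dfrac{\lambda(k+2)}{\bar\nu(a)}&\text{if }a>k+2,\\[1mm]0&\text{otherwise.}\end{cases}$$
Thus $\pi_k\ge0$. Finally, for $k\in I_i$, define
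$$x_j(k):=\begin{cases}\Lambda_j(k+2+h_i)&\text{if }j\in S_i,\\[1mm] \Lambda_j(k+2)-\int\pi_k\,d\nu_j&\text{if }j\notin S_i.\end{cases}$$

By (1.5), the integral of $\ln(\lambda(k+2)/\bar\nu)$ over $(k+2,\infty]$ with respect to $\nu$ is at most $\int_0^\infty\lambda(k+2)e^{-y}\,dy=\lambda(k+2)$. Hence $\int\pi_k\,d\nu\le(\eta_i+1)\lambda(k+2)$. Also, $\Lambda_j(k+2+h_i)\ge\Lambda_j(k+2)+h_i\lambda_j(v_{i+2})$. Therefore
$$\sum_jx_j(k)\ge\Lambda(k+2)+\eta_i\lambda(v_i)-(\eta_i+1)\lambda(k+2)\ge\Lambda(k+1). \tag{1.9}$$

The next lemma is the source of the function $R_n$.

**Lemma 1.6.** *For all $l\in\mathbb Z$ and $u\ge2$,*
$$\sum_{k\in B_l}\rho_k\,e^{-k/u-\eta(k)/2}\le CR_n(u).$$

*Proof.* It suffices to show that, for $U\ge2$ and $J:=B_l\cap[1,U]$,
$$\sum_{k\in J}\rho_ke^{-\eta(k)/2}\le CR_n(U). \tag{1.10}$$
Indeed, the sum in the lemma is then at most $C\sum_{r\ge1}e^{1-r}R_n(ru)\le CR_n(u)$.

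If $n\ge\ln(1+U)$, then $R_n(U)^2\ge U/2$, and (1.10) follows from (1.7). So assume that $n<\ln(1+U)$. Then
$$R_n(U)^2\ge\frac{nU}{4\ln U}\qquad\text{and}\qquad nU^{3/8}\le CR_n(U). \tag{1.11}$$

The cells meeting $J$ have $i\le U^{1/4}$. Among them, discard the first two, the last one, and those with $i<U^{1/8}$. The discarded part of $J$ is a union of at most four intervals of length at most $CU^{3/4}$. By (1.7), it contributes at most $CU^{3/8}$ to (1.10).

Let $G$ be the set of indices of the remaining cells. For $i\in G$, the set $J$ contains $v_i-2$ and $v_{i+1}$. Hence $I_i\subseteq J$ and
$$2^l\le\lambda(v_{i+1})\le\lambda(v_i)<2^{l+1}.$$
In particular, $i$ is regular. With $d_i:=2^{-l}(\lambda(v_i)-\lambda(v_{i+1}))$, Lemma 1.5 gives
$$\rho(I_i)\le2e\big(1+\sqrt{|I_i|d_i}\big). \tag{1.12}$$

Take $y\ge1$, and put
$$G_y:=\{i\in G\colon\eta_i\le y\},\qquad\varepsilon:=2^l\cdot\frac{64y}{\ln U}.$$
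Since $h_i\ge\frac1{32}\ln U$ on $G$, we have $\lambda_j(v_{i+2})\le\varepsilon$ whenever $i\in G_y$ and $j\in S_i$. For each $j$, at most two indices $i$ satisfy $\lambda_j(v_{i+2})\le\varepsilon<\lambda_j(v_i)$. Remove all such indices from $G_y$, and call the resulting set $G'_y$. By (1.8), the removed cells have total $\rho$-mass at most $CnU^{3/8}$.

If $i\in G'_y$ and $j\in S_i$, then $\lambda_j(v_i)\le\varepsilon$. So, for each fixed $j$, the decrements $\lambda_j(v_i)-\lambda_j(v_{i+1})$ over such $i$ add up to at most $\varepsilon$. For each fixed $i\in G$, the decrements with $j\notin S_i$ add up to at most $2^{l+1}i^{-2}$. Thus
$$\sum_{i\in G'_y}d_i\le\frac{64ny}{\ln U}+2\sum_{i\ge U^{1/8}}i^{-2}\le\frac{Cny}{\ln U}.$$
By (1.12), the Cauchy–Schwarz inequality and (1.11),
$$\sum_{i\in G_y}\rho(I_i)\le C\Big(nU^{3/8}+U^{1/4}+\sqrt{\frac{nyU}{\ln U}}\Big)\le C\sqrt y\,R_n(U).$$
Multiplying by $e^{(1-y)/2}$ and summing over $y=1,2,\dots$, we obtain (1.10). ∎

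**Lemma 1.7.** *Fix $j$, $u\ge2$ and $w>0$, and suppose that $s:=\lambda_j(w)>0$. Put*
$$\tau:=1-\frac1u,\qquad z(k):=w+\frac{x_j(k)-\Lambda_j(w)}s.$$
*Then $\sum_{k\ge1}\mathsf P(K=k)\,e^{\tau z(k)}\le CR_n(u)$.*

*Proof.* Note that $1/2\le\tau<1$.

*Cells with $j\notin S_i$.* Express $x_j(k)-\Lambda_j(w)$ by means of (1.4). The resulting integrand is nonpositive for $a\le w$, and $\nu_j((w,\infty])=s$. So
$$z(k)\le\frac1s\int_{(w,\infty]}\big[(k+2)\wedge a-\pi_k(a)\big]\,\nu_j(da).$$
By Jensen's inequality, it is enough to bound
$$\sum_{k\ge1}\rho_k\exp\big\{-k+\tau[(k+2)\wedge a-\pi_k(a)]\big\}$$
by $CR_n(u)$ for each $a$ with $\bar\nu(a)>0$.

The terms with $k+2\ge a$ add up to at most $\sum_{k\ge a-2}e^{a-k}\le C$. A term with $k+2<a$ is at most
$$e^2\rho_k\,e^{-k/u-\eta(k)/2}\sqrt{\bar\nu(a)/\lambda(k+2)}.$$
Such a $k$ lies in a block $B_l$ with $2^{l+1}>\bar\nu(a)$. By Lemma 1.6, these terms add up to at most
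$$CR_n(u)\sum_{l\colon2^{l+1}>\bar\nu(a)}\sqrt{2^{-l}\bar\nu(a)}\le CR_n(u).$$

*Cells with $j\in S_i$.* Put
$$D(y):=\int_w^y\Big(1-\frac{\lambda_j(v)}s\Big)dv\ge0,\qquad D_i:=\min_{v_i\le y\le v_{i+2}}D(y).$$
For $k\in I_i$, we have $z(k)=y-D(y)$ with $y=k+2+h_i$. By (1.8), the cell $I_i$ therefore contributes at most
$$Ci^{7/4}e^{-i^4/u}e^{-D_i/2}\le Cu^{7/16}e^{-D_i/2}\le CR_n(u)\,e^{-D_i/2}.$$
It remains to show that $\sum_{i\colon j\in S_i}e^{-D_i/2}\le C$.

Let $i_1<i_2<\cdots$ be the indices with $j\in S_i$ and $v_i\ge w$. On $[v_{i_q+1},v_{i_q+2}]$ we have $1-\lambda_j/s\ge i_q^{-2}$, and this interval has length at least $i_q^2$. For $q\le r-2$, these intervals lie in $[w,v_{i_r}]$ and do not overlap. Hence $D_{i_r}\ge r-2$.

Next let $i_1>i_2>\cdots$ be the indices with $j\in S_i$ and $v_{i+1}\le w$. All of them are at least $2$. On $[v_{i_q-1},v_{i_q}]$ we have $\lambda_j/s-1\ge i_q^{-2}$, and again the length is at least $i_q^2$. For $q\le r-3$, these intervals lie in $[v_{i_r+2},w]$ and do not overlap. Hence $D_{i_r}\ge r-3$.

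At most one index $i$ belongs to neither list. ∎

*Proof of Proposition 1.4.* On $\{K=0\}$, put $Y_j:=\Lambda_j(1)$. On $\{K\ge1\}$, put
$$Y_j:=\Lambda_j(1)+\theta\,\big(x_j(K)-\Lambda_j(1)\big)_+,$$
where $\theta=\theta(X)$ is determined by the condition $\sum_jY_j=X$. By (1.9), $0<\theta\le1$, so $Y_j\le\Lambda_j(1)\vee x_j(K)$.

Fix $j$ and $u\ge2$. Let $w:=u+\ln(C_1R_n(u))$, with $C_1\ge2$ to be chosen. If $\lambda_j(w)=0$, then $Y_j\le\sup\Lambda_j=\Lambda_j(w)$, and the claim follows.

Otherwise, use the notation of Lemma 1.7 and let $Z:=w+(Y_j-\Lambda_j(w))/s$. Concavity gives $w+(\Lambda_j(1)-\Lambda_j(w))/s\le1$. So $Z\le1$ on $\{K=0\}$, and $Z\le1\vee z(K)$ elsewhere. Thus $\mathsf Ee^{\tau Z}\le C_0R_n(u)$ for an absolute constant $C_0$ that does not depend on $C_1$. Hence
$$Q_Z(u)\le\frac{u+\ln(C_0R_n(u))}{\tau}=u+\ln(C_0R_n(u))+\frac{u+\ln(C_0R_n(u))}{u-1}.$$
The last fraction is bounded by an absolute constant, because $u\ge2$ and $R_n(u)\le\sqrt u$. So $Q_Z(u)\le w$ if $C_1$ is large enough. This means that $Q_{Y_j}(u)\le\Lambda_j(w)$. ∎

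*Proof of Proposition 1.3.* Take the $Y_j$ from Proposition 1.4, and put
$$V_j:=Y_j-\Lambda_j(1),\quad r_j:=\mathsf EV_j,\quad r:=\sum_jr_j,\quad\sigma_j:=\lambda_j(1),\quad W:=(\Lambda(1)-X)_+.$$
Then $X=\sum_jY_j-W$. We have to share the deficit $W$ among the summands so that (1.3) holds for small $u$ as well.

*Step 1: bounds on $V_j$.* For $u>0$, Proposition 1.4 and concavity give
$$Q_{V_j}(u)\le Q_{V_j}(u+2)\le\sigma_j(2u+C).$$
If $\sigma_j=0$, then $V_j=0$. Otherwise $\mathsf Ee^{V_j/(2\sigma_j)}\le C$, by Lemma A.1(c). Since $V_j\ge0$, Taylor's formula then yields
$$\ln\mathsf Ee^{tV_j/\sigma_j}\le tr_j/\sigma_j+Ct^2\qquad(0<t\le1/4).$$
Take $t=\sqrt u/4$. In both cases we obtain
$$r_j\le C\sigma_j,\qquad Q_{V_j}(u)\le r_j+C\sigma_j\sqrt u\quad(0<u\le1). \tag{1.13}$$

*Step 2: sharing $W$.* Let $A_0:=(1,\infty]$, and $A_i:=(2^{-i},2^{1-i}]$ for $i\ge1$. Put
$$\mu_{j0}:=g_{j0}:=\sigma_j+r_j,\qquad \mu_{ji}:=\nu_j(A_i),\quad g_{ji}:=\int_{A_i}a\,\nu_j(da)\quad(i\ge1).$$
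Then $0\le g_{ji}\le\mu_{ji}<\infty$. For a finite set $S$ of pairs $(j,i)$, let $\mu_S$ and $g_S$ be the corresponding sums. We claim that
$$\mathsf E(W\wedge2\mu_S)\ge g_S. \tag{1.14}$$

Let $E:=\{W\le2\mu_S\}$, $p:=\mathsf P(E)$ and $q:=1-p$. If $q\ge1/2$, the left side of (1.14) is at least $\mu_S\ge g_S$.

Suppose that $q<1/2$, and take $v\in(q/p,1)$. Then $v>-\ln p$, so Lemma A.1(b) gives $\mathsf E(X\mid E)\le\Lambda(v)$. The r.v. $\sum_jV_j=(X-\Lambda(1))_+$ vanishes off $E$. So, by (1.4),
$$\frac{\mathsf EW1_E-r}{p}\ge\Lambda(1)-\Lambda(v)=\int(a\wedge1-v)_+\,\nu(da)\ge g_S-r-v\mu_S.$$
Letting $v\downarrow q/p$, we get $\mathsf EW1_E\ge pg_S-q\mu_S$. Hence
$$\mathsf E(W\wedge2\mu_S)=\mathsf EW1_E+2q\mu_S\ge pg_S+q\mu_S\ge g_S,$$
which proves (1.14).

By Lemma A.2, there are Borel functions $W_{ji}$ of $W$ such that
$$0\le W_{ji}\le2\mu_{ji},\qquad\mathsf EW_{ji}=g_{ji},\qquad\sum_{j,i}W_{ji}\le W.$$
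Define $X_j:=Y_j-\sum_iW_{ji}$ for $j\ge2$, and $X_1:=X-\sum_{j\ge2}X_j$. Then
$$X_j\le Y_j-\sum_iW_{ji}\qquad\text{for every }j. \tag{1.15}$$

*Step 3: small $u$.* By Lemma A.1(a),(d),
$$Q_{-W_{ji}}(u)\le0\wedge\big(-g_{ji}+\mu_{ji}\sqrt{2u}\big). \tag{1.16}$$
Combining this with (1.13), we find an absolute constant $C_2\ge2\sqrt2$ such that
$$Q_{V_j}(u)+Q_{-W_{j0}}(u)\le-\sigma_j(1-w),\qquad w:=C_2\sqrt u,$$
whenever $u\le C_2^{-2}$. For such $u$ and for $i\ge1$, we also have
$$Q_{-W_{ji}}(u)\le-\int_{A_i}(a-w)_+\,\nu_j(da).$$
Indeed, if $w\ge2^{1-i}$, the right side is $0$. Otherwise $a\wedge w\ge w/2\ge\sqrt{2u}$ on $A_i$, so the right side is at least $-g_{ji}+\mu_{ji}\sqrt{2u}$. In either case (1.16) applies.

Keep only the terms with $i\le N$ in (1.15), use the subadditivity of $Q$, and let $N\to\infty$. By (1.4),
$$Q_{X_j}(u)\le\Lambda_j(1)-\int(a\wedge1-w)_+\,\nu_j(da)=\Lambda_j(w)\qquad(u\le C_2^{-2}).$$

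*Step 4: choice of $C_*$.* If $u\le C_2^{-2}$, then $e^w\le1+2w\le1+CR_n(u)$, and Step 3 gives the required bound. If $C_2^{-2}<u<2$, then $Q_{X_j}(u)\le Q_{Y_j}(2)\le\Lambda_j(C)$, while $R_n(u)\ge R_1(C_2^{-2})$. If $u\ge2$, then $Q_{X_j}(u)\le Q_{Y_j}(u)$, and Proposition 1.4 applies. So a sufficiently large absolute constant $C_*$ works for all $u>0$. ∎

*Proof of Theorem 1.1.* (i) Let $x_1,\dots,x_m$ be the real values of $X$, taken with probabilities $e^{-u_1},\dots,e^{-u_m}$. Since $tx_i-u_i\le L_X(t)\le H(t)$ for all $t$, identity (1.1) gives $x_i\le\sum_j\hat L_j(u_i)$. Choose real numbers $x_{ij}\le\hat L_j(u_i)$ with $\sum_jx_{ij}=x_i$. Let $X_j:=x_{ij}$ on $\{X=x_i\}$, and $X_j:=-\infty$ on $\{X=-\infty\}$. Then
$$\mathsf Ee^{tX_j}=\sum_ie^{tx_{ij}-u_i}\le m\,e^{L_j(t)}.$$

(ii) First let $X$ be real-valued. For $u>0$, choose a real $b$ with $\mathsf P(X\ge b)\ge e^{-u}$. Then
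$$b\le Q_X(u)\le\hat H(u)=\sum_j\hat L_j(u).$$
Since each $\hat L_j<\infty$, all the $\hat L_j$ are real-valued on $T$. Now apply Proposition 1.3 with $\Lambda_j=\hat L_j$.

If $u_0:=-\ln\mathsf P(X>-\infty)>0$, apply the case just treated to the conditional law of $X$ given $X>-\infty$, with the functions $L_j+u_0$. Put $X_j:=-\infty$ on $\{X=-\infty\}$. Then
$$Q_{X_j}(u)\le\hat L_j\big(u+\delta_n(u-u_0)\big)\qquad(u>u_0).$$
This yields (1.3) for $u>u_0$. It also yields (1.3) for $u=u_0$, because $Q_{X_j}$ is nondecreasing and $\delta_n(0+)=0<\delta_n(u_0)$. Finally, $L_{X_j}(0+)=-u_0$, so $Q_{X_j}(u)=-\infty$ for $u<u_0$. ∎

## 2. Applications to probability

From (1.1) and (1.2) one gets the inequality of Rio and Pinelis,
$$Q_{X_1+\dots+X_n}\le Q_{X_1}+\dots+Q_{X_n}. \tag{2.1}$$
Our first application shows that every splitting of the function $Q_X$ into concave nondecreasing summands is approximately realized by a splitting of $X$.

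**Corollary 2.1.** *Let $X$ be real-valued, and suppose that $Q_X=\Lambda_1+\dots+\Lambda_n$ on $T$, with concave nondecreasing $\Lambda_j\colon T\to\mathbb R$. Then $X=X_1+\dots+X_n$ for some r.v.'s $X_j$ such that, for all $u>0$,*
$$Q_X(u)\le\sum_jQ_{X_j}(u)\le Q_X(u+\delta_n(u))$$
*and*
$$\max_j|Q_{X_j}(u)-\Lambda_j(u)|\le Q_X(u+\delta_n(u))-Q_X(u).$$

Indeed, Proposition 1.3 gives $Q_{X_j}(u)-\Lambda_j(u)\le\Lambda_j(u+\delta_n(u))-\Lambda_j(u)$. The right sides are nonnegative and add up to $Q_X(u+\delta_n(u))-Q_X(u)$. By (2.1), the left sides have a nonnegative sum. Both claims follow.

If $\mathsf EX=0$, then $Q_X\ge0$ on $T$. By concavity, the last bound is then at most $Q_X(u)\,\delta_n(u)/u$. So the relative error is $O(u^{-1}\ln u)$ as $u\to\infty$, uniformly in $n$ and $X$.

Next, the two terms of Bernstein's quantile bound $\sqrt{2vu}+bu$ can be attributed to two separate r.v.'s.

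**Corollary 2.2.** *Let $v,b>0$. Suppose that $\mathsf EX=0$ and*
$$L_X(t)\le\frac{vt^2}{2(1-bt)}\qquad(0<t<1/b).$$
*Then $X=X_1+X_2$, where $\mathsf EX_1=\mathsf EX_2=0$ and, for all $u>0$,*
$$Q_{X_1}(u)\le\sqrt{2v\,(u+\delta_2(u))},\qquad Q_{X_2}(u)\le b\,(u+\delta_2(u)).$$

To see this, apply Theorem 1.1(ii) with $L_1(t)=vt^2/2$, and with $L_2$ equal to $0$ on $(0,1/b]$ and to $\infty$ elsewhere. Letting $u\downarrow0$ shows that $\mathsf EX_j\le0$, and hence both means vanish.

Exponentiation turns Theorem 1.1 into a converse of Hölder's inequality that holds for all exponents at once. Write $\|F\|_p:=(\mathsf EF^p)^{1/p}$ for $p>0$.

**Corollary 2.3.** *Let $M_1,\dots,M_n\colon T\to(0,\infty]$, none identically $\infty$. Let $F$ be a r.v. with values in $(0,\infty)$ such that*
$$\|F\|_r\le\prod_jM_j(p_j)\qquad\text{whenever }p_1,\dots,p_n\in T\text{ and }\frac1r=\sum_j\frac1{p_j}.$$
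*Then $F=F_1\cdots F_n$ for some positive r.v.'s $F_j$ such that*
$$\|F_j\|_{p/(1+\varepsilon)}\le\big(CR_n(1/\varepsilon)\big)^{1/p}M_j(p)$$
*for all $j$, all $p>0$ and all $\varepsilon\in(0,1]$. Here $C$ is an absolute constant.*

*Proof.* Put $X:=\ln F$ and $L_j(p):=p\ln M_j(p)$. The assumption says that $L_X\le H$. Let $F_j:=e^{X_j}$, with $X_j$ as in Theorem 1.1(ii). We have
$$R_n(u)\le R_n(1/\varepsilon)\,\big(1\vee\sqrt{\varepsilon u}\big)\le R_n(1/\varepsilon)\,e^{\varepsilon u}.$$
Hence $\delta_n(u)\le\varepsilon u+\gamma$, where $\gamma:=\ln(CR_n(1/\varepsilon))$. Thus
$$Q_{X_j}(u)\le\frac{(1+\varepsilon)u+\gamma+L_j(p)}p\qquad(u>0),$$
and Lemma A.1(c) completes the proof. ∎

We now describe the relation to earlier work. Inequality (2.1) goes back to Rio [11, Lemma 2.1], and its general form is in [9]. The functional $Q_X(u)$ is the entropic value-at-risk of Ahmadi-Javid [1], and it is the endpoint of Pinelis's spectrum of subadditive quantile bounds [10]. For recent bounds under arbitrary dependence, see Louart and Tan [7]. These results pass from the summands to the sum, whereas Theorem 1.1 goes in the opposite direction. On the convex-analytic side, (1.1) is closely related to the addition of level sets studied by Seeger and Volle [12], which concerns points rather than r.v.'s.

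The closest decomposition result known to us is the $K$-divisibility theorem of Brudnyĭ and Krugljak [3, Theorem 3.2.7]; see [2] for a discussion of its constant. It concerns an element of a Banach couple whose $K$-functional is bounded by a sum of positive concave functions $\varphi_j$. Such an element splits into summands whose $K$-functionals are at most a fixed multiple of $\varphi_j$. One may view $Q_X$ as a one-sided $K$-functional, since for real-valued $X$ and $u>0$
$$Q_X(u)=\inf\{\operatorname{ess\,sup}Y+us\colon X=Y+Z,\ s>0,\ \mathsf Ee^{Z/s}\le1\}.$$
This analogy suggested both the question and the use of the standard representation (1.4). In Proposition 1.3, the fixed factor is replaced by an additive shift of the level, of optimal size. For $\Lambda_j\ge0$, that shift costs a factor of at most $1+\delta_n(u)/u$, which tends to $1$ as $u\to\infty$.

Related questions of risk sharing, with expected shortfall in place of $Q_X$, are treated in [4]. For factorization in function spaces, see [6]. Lemma A.2 below is a variant of the classical Gale–Ryser majorization criterion; cf. [8]. We have not found Theorem 1.1 beyond the case $m=1$, or Theorem 1.2, in the literature.

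## Appendix A. Supplements and auxiliaries

The facts in the first lemma are standard.

**Lemma A.1.** *Let $X$ and $Y$ be real-valued r.v.'s, and let $u>0$.*

*(a) If $X\le Y$, then $Q_X(u)\le Q_Y(u)$. For $b\in\mathbb R$ and $s>0$, one has $Q_{b+sX}(u)=b+sQ_X(u)$. Moreover,*
$$Q_X(u)\le\operatorname{ess\,sup}X,\qquad\mathsf P(X>Q_X(u))\le e^{-u},\qquad Q_{X+Y}(u)\le Q_X(u)+Q_Y(u).$$

*(b) Let $Z\ge0$ be bounded, with $\mathsf EZ=1$ and $\mathsf EZ\ln Z\le u$. If $Q_X(u)<\infty$, then $\mathsf EZX\le Q_X(u)$.*

*(c) If $s>0$ and $Q_X(v)\le b+sv$ for all $v>0$, then $\mathsf Ee^{(X-b)/s}\le1$.*

*(d) If $X$ takes values in an interval of length $2\mu$, then $Q_X(u)\le\mathsf EX+\mu\sqrt{2u}$.*

*(e) Every concave nondecreasing function $\Lambda\colon T\to\mathbb R$ coincides on $T$ with $\hat L$ for some proper $L$.*

*Proof.* Part (a) follows from the definition, Markov's inequality and (2.1). Part (b) follows from the Gibbs inequality $t\,\mathsf EZX\le\mathsf EZ\ln Z+L_X(t)$.

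For (c), take $M$ with $\mathsf P(|X|\le M)>0$. Let $Z:=e^{(X-b)/s}1_{\{|X|\le M\}}/N$, where $N$ is the normalizing constant. Then
$$D:=\mathsf EZ\ln Z=\frac{\mathsf EZX-b}s-\ln N\ge0.$$
Applying (b) with $u\downarrow D$ gives $\mathsf EZX\le b+sD$, that is, $N\le1$. Now let $M\to\infty$.

Part (d) follows from Hoeffding's bound $L_X(t)\le t\,\mathsf EX+\mu^2t^2/2$; see [5].

For (e), take $L(t):=\sup_{v>0}[t\Lambda(v)-v]$. It is proper, and $\hat L\ge\Lambda$ on $T$. For the opposite inequality at $u$, use $t=1/\Lambda'(u)$ if the right derivative $\Lambda'(u)$ is positive, and let $t\to\infty$ otherwise. ∎

**Lemma A.2.** *Let $W\ge0$ be a real-valued r.v., and let $(b_i,g_i)_{i\ge1}$ be pairs of nonnegative numbers. Suppose that*
$$\mathsf E\Big(W\wedge\sum_{i\in S}b_i\Big)\ge\sum_{i\in S}g_i\qquad\text{for all finite sets }S.$$
*Then there are Borel functions $W_i$ of $W$ with $0\le W_i\le b_i$, $\mathsf EW_i=g_i$ and $\sum_iW_i\le W$.*

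*Proof.* Set $W_i:=0$ when $g_i=0$, and discard those indices. The function $c\mapsto\mathsf E[(W-c)_+\wedge b_1]$ is continuous, is at least $g_1$ at $c=0$, and tends to $0$ at infinity. Choose $c\ge0$ at which it equals $g_1$. Put
$$W_1:=(W-c)_+\wedge b_1,\qquad W':=W-W_1\ge0.$$
Then $W'\wedge y=W\wedge y$ for $y\le c$, and $W'\wedge y=W\wedge(y+b_1)-W_1$ for $y\ge c$. Apply the assumption to $S$ in the first case and to $S\cup\{1\}$ in the second. This shows that $W'$ satisfies the assumption for the remaining pairs. Continue by induction. ∎

*Proof of Theorem 1.2.* (i) Let $L_1$ equal $0$ on $(0,1]$ and $\infty$ elsewhere. Let $L_2(t):=t^2/4$, and $L_j:=0$ for $j\ge3$. Then $H(t)=t^2/(4(1-t))$ for $t<1$, and $H(t)=\infty$ for $t\ge1$.

Fix $\theta>0$ and take a large $M\ge1$. For $i=1,\dots,m$, let $X$ equal $x_i:=(iM)^2+iM-\theta$ with probability $e^{-(iM)^2}$. Let $X=-\infty$ otherwise. For $t<1$ and $y:=t/(2(1-t))$, direct calculation gives
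$$e^{L_X(t)-H(t)}=e^{-t\theta}\sum_{i=1}^m\exp\Big\{-\frac{(iM-y)^2}{1+2y}\Big\}.$$
If $|iM-y|\ge M/2$, then $1+2y\le(4m+4)|iM-y|$, so the $i$th term is at most $e^{-M/(8m+8)}$. At most one index has $|iM-y|<M/2$, and if there is one, then $t>1/2$. The whole expression is therefore at most $e^{-\theta/2}+me^{-M/(8m+8)}$. Hence $L_X\le H$ for large $M$.

Suppose that $X=\sum_jX_j$ with $L_{X_j}\le L_j+d$. Put $x_{ij}:=\mathsf E(X_j\mid X=x_i)$. By Jensen's inequality, $x_{ij}\le\hat L_j((iM)^2+d)$. For large $M$, this gives $x_{i2}\le iM+|d|/(2M)$, and $x_{ij}\le0$ for $j\ge3$. Hence $x_{i1}\ge(iM)^2-\theta-|d|/(2M)$, and
$$e^d\ge\mathsf Ee^{X_1}\ge m\,e^{-\theta-|d|/(2M)}.$$
Letting $M\to\infty$ and then $\theta\downarrow0$, we get $d\ge\ln m$.

(ii) By (1.1) and Lemma A.1(c),(e), the assumption implies that Proposition 1.3 holds with $\delta$ in place of $\delta_n$ whenever $X$ takes finitely many values. The resulting $X_j$ are integrable, because their positive parts are integrable and their sum is bounded.

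*Large levels.* Fix $U\ge3$, and put
$$\varepsilon:=\frac1{\ln U},\qquad q:=(n-1)\wedge\lfloor\ln U\rfloor,\qquad\kappa:=\frac{q\varepsilon}U,\qquad N:=\lfloor\sqrt{q\varepsilon U}\rfloor.$$
Then $q\varepsilon\le1$ and $1\le N\le\sqrt U$. Since $q\ge\frac12(n\wedge\ln U)$, we also have $N\ge R_n(U)/(2\sqrt2)$.

For $v\ge0$, define
$$\Lambda_j(v):=\kappa\int_{(j-1)U/q}^{jU/q}(v\wedge a)\,da\quad(j\le q),\qquad\Lambda_n(v):=v+C_3,$$
and $\Lambda_j:=0$ for $q<j<n$. The absolute constant $C_3>0$ is chosen below. On $[0,U]$,
$$\Phi(v):=\sum_j\Lambda_j(v)-C_3=(1+\kappa U)v-\kappa v^2/2.$$
Put $a_i:=iU/N$ for $i=0,\dots,N-1$. Let $X=\Phi(a_i)$ with probability $e^{-a_i}/Z$, where $Z:=\sum_ie^{-a_i}\in[1,e)$.

Take $v\in(0,U]$ and $s:=\Phi'(v)\in[1,2]$. Since $\kappa(U/N)^2\ge1$,
$$\mathsf Ee^{(X-\Phi(v))/s}\le e^{-v}\sum_ie^{-\kappa(a_i-v)^2/4}\le Ce^{-v}.$$
Thus $Q_X(v)\le\Phi(v)+C_3$ for a suitable $C_3$. For $v>U$ this inequality follows from $X\le\Phi(U)$. So there is a splitting with $Q_{X_j}(v)\le\Lambda_j(v+\delta(v))$ for all $v>0$.

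Put $d:=\delta(U)+1$ and
$$\Delta_{ij}:=\mathsf E\big(X_j\mid X=\Phi(a_i)\big)-\Lambda_j(a_i).$$
Then $\sum_j\Delta_{ij}=-C_3$ for each $i$.

For a nonempty set $S$ of indices $i$, let $\bar a_S$ be the average of $a_i$ over $S$. Consider the density, depending only on $X$, under which $X$ is uniform on $\{\Phi(a_i)\colon i\in S\}$. Its relative entropy is less than $\bar a_S+1-\ln|S|\le U$. By Lemma A.1(b) and the monotonicity of $\delta$,
$$\frac1{|S|}\sum_{i\in S}\big[\Lambda_j(a_i)+\Delta_{ij}\big]\le\Lambda_j\big(\bar a_S+d-\ln|S|\big). \tag{A.1}$$

We show that $d\ge\ln N-C_3-2$. We may assume that $d\le\ln N$. For $j=n$, inequality (A.1) with all the indices gives $\sum_i\Delta_{in}\le N(d-\ln N)$. For $q<j<n$ it gives $\Delta_{ij}\le0$. For $j\le q$, we divide the indices into three groups.

- Let $S:=\{i\colon a_i<(j-1)U/q\}$. We have $\Lambda_j(v)\le\varepsilon v$ for all $v\ge0$, with equality for $v\le(j-1)U/q$. So, if $S\ne\emptyset$,
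$$\sum_{i\in S}\Delta_{ij}\le\varepsilon|S|\ln(N/|S|)\le\varepsilon N.$$
- If $(j-1)U/q\le a_i<jU/q$, then (A.1) with $S=\{i\}$ gives $\Delta_{ij}\le\varepsilon d\le1$, since $\Lambda_j$ is $\varepsilon$-Lipschitz. Each $i$ is in this group for exactly one $j$.
- If $a_i\ge jU/q$, then $\Lambda_j(a_i)=\sup\Lambda_j$, so $\Delta_{ij}\le0$.

Summing over all $i$ and $j$, we obtain
$$-NC_3\le N(d-\ln N)+q\varepsilon N+N,$$
which proves the claim. Hence $e^{\delta(U)}\ge cR_n(U)$ for $U\ge3$. For $U<3$ this is immediate from $\delta\ge0$, after decreasing $c$ if necessary.

*Small levels.* Assume now that $\delta(0+)=0$. Let $X=\pm1$ with equal probabilities. Take
$$\Lambda_1(v):=4v,\qquad\Lambda_2(v):=\sqrt{2v}\wedge\tfrac12,\qquad\Lambda_j:=0\quad(j\ge3).$$
Then $Q_X(v)\le\sqrt{2v}\wedge1\le\sum_j\Lambda_j(v)$, so $X$ has a splitting with loss $\delta$.

By Lemma A.1(b), $\mathsf EX_j\le\Lambda_j(v+\delta(v))\to0$ as $v\downarrow0$. Hence all the $X_j$ are centered. The same lemma gives $\mathsf E(X_j\mid X=1)\le\sup\Lambda_j$. So
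$$\mathsf E\,XX_1=\mathsf E(X_1\mid X=1)\ge\tfrac12.$$
For $u\le1$, the density $Z:=1+\sqrt u\,X$ satisfies $\mathsf EZ\ln Z\le\mathsf EZ(Z-1)=u$. Therefore
$$\tfrac12\sqrt u\le\mathsf EZX_1\le4(u+\delta(u)).$$
For $u\le1/256$, it follows that
$$e^{\delta(u)}-1\ge\delta(u)\ge\sqrt u/16\ge R_n(u)/16.$$
For $u>1/256$, monotonicity gives $\delta(u)\ge1/256$. So $e^{\delta(u)}-1\ge(1-e^{-1/256})\,e^{\delta(u)}$, and the bound $e^{\delta(u)}\ge cR_n(u)$ finishes the proof. ∎
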